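\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XM}{\mathcal{X}_n}
\newcommand{\VM}{\mathcal{V}_s}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\ps}{\bm{\psi}}
\newcommand{\Ps}{\bm{\Psi}}
\newcommand{\Xii}{\bm{\Xi}}
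\newcommand{\Xh}{\widehat{\bm{\Xi}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A Short and Elementary Proof of the Out-of-Sample Bound\\
for Random Feature Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random feature mapping (RFM) replaces a kernel by an average of $s$ random
rank-one kernels. Wang (2019) stated that, for any bounded and unbiased feature
map, this changes the out-of-sample prediction of kernel ridge regression by
$O(1/s)$ in mean square. We give a short proof of that bound, with the same
constant, regularization threshold, and failure probability. The proof rests on
McDiarmid's scalar inequality and a one-line consequence of the normal
equations; it needs neither the matrix Bernstein inequality nor fourth-moment
computations. It also closes a gap in the original argument, which treats an
event that depends on the random features as if it depended on the training data
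alone. We exclude only the case of a single feature with failure probability
above $1/2$, in which we show that the original statement can be false.
\end{abstract}

\section{Introduction} \label{sec:intro}

In regression, one observes pairs $(\x_1,y_1),\dots,(\x_n,y_n)\in\R^d\times\R$
and must predict the target at a new input $\x'$. Kernel ridge regression (KRR)
can fit nonlinear relationships, but it requires solving an $n\times n$ linear
system. The random feature mapping (RFM) of \citet{rahimi2007} leads to a cheaper
method, RFM-KRR, and one would like to know how far apart the two predictions are.

\citet{wang2019} gave an answer that requires nothing of the targets or of the
input distribution. The mean squared gap is at most $4b/s$ times the squared
kernel norm of the KRR solution, where $s$ is the number of features and $b$
bounds their squares. This paper gives a simpler, and complete, proof.

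The remainder of this section reviews the background and summarizes our results.
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:main} states the
results. Section~\ref{sec:analysis} contains the whole proof of the bound, and
Section~\ref{sec:counter} treats the excluded case.

\subsection{RFM and kernel methods}

Suppose that a kernel has the form
$\kappa(\x,\x')=\E_{\vv}[\psi(\x;\vv)\psi(\x';\vv)]$. RFM draws $s$ independent
copies of $\vv$ and uses their sample mean in place of the expectation. KRR with
the resulting kernel is linear ridge regression in $\R^s$. Given the features, it
can be solved in $O(ns^2)$ rather than $O(n^3)$ operations when $s\le n$.

\subsection{Related work}

\citet{cortes2010} and \citet{sutherland2015} bound the change in the KRR
prediction by the error in the kernel values. \citet{avron2017} study the risk of
RFM-KRR for a fixed design, and \citet{rudi2017} obtain excess risk rates under
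conditions on the regression function and the noise. For Gaussian features,
\citet{jacot2020} compare the average RFM-KRR predictor with KRR at a larger
regularization parameter.

The only earlier argument we know for the bound studied here is that of
\citet{wang2019}. It combines the matrix Bernstein inequality \citep{tropp2015},
two entrywise computations of fourth moments of the features, a resolvent
identity, and a singular value decomposition. Section~\ref{sec:rand} describes
the step that it leaves unjustified.

Several of our ingredients are known. We keep Wang's idea of comparing both
predictors with a Monte Carlo version of the KRR solution, a form of Maurey's
sampling argument \citep[cf.][]{rahimi2008}. Controlling an empirical second
moment by bounded differences is standard \citep{shawetaylor2003,zwald2005}. So
are shrinking a sample mean to lower its error \citep[e.g.,][]{muandet2016} and
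leaving out one column of a design matrix \citep[e.g.,][]{han2022}. Close in
spirit is \citet{mourtada2022}, who remove matrix concentration from the analysis
of well-specified ridge regression. They use exchangeability of the samples and
obtain bounds in expectation over the training data.

\subsection{Our main results and contributions}

\paragraph{Upper bound.}
Theorem~\ref{thm:main} is Theorem~1 of \citet{wang2019}, for every failure
probability $\delta\in(0,1)$ when $s\ge2$, and for $\delta\le1/2$ when $s=1$. It
holds on a single event, determined by the training inputs, for all targets and
all admissible regularization parameters.

\paragraph{The excluded case.}
Proposition~\ref{prop:counter} shows that the original statement fails for $s=1$
and some $\delta$ close to $1$. A restriction is therefore unavoidable.

\paragraph{Contributions.}
First, we simplify each part of the analysis. A scalar inequality replaces matrix
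Bernstein, the second moment of a sum of independent scalars replaces both
fourth-moment lemmas, and the one-line Lemma~\ref{lem:ridge} replaces the
resolvent and singular value calculations. Second, we bound the full expectation
over the features, including the draws that the earlier argument omits.

\section{Notation and Preliminaries} \label{sec:notation}

The training inputs $\XM=\{\x_1,\dots,\x_n\}$ and the test input $\x'$ are
i.i.d.\ with law $\rho$. For functions $g,u$ on $\R^d$, write
\[
\|u\|_\rho^2=\int u^2\,d\rho,\qquad
\langle g,u\rangle_n=\frac1n\sum_{i=1}^n g(\x_i)u(\x_i),\qquad
\|u\|_n^2=\langle u,u\rangle_n ,
\]
where $g$ may be vector-valued. The Euclidean norm is $\|\cdot\|_2$, the
Frobenius norm is $\|\cdot\|_F$, and $\ee_j$ is the $j$-th standard basis vector.

We quote one result, the bounded differences inequality of \citet{mcdiarmid1989}.
If $D$ is a function of $n$ independent random variables that changes by at most
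$1/n$ when any one of them is changed, then
\begin{equation} \label{eq:mcd}
\PP\{D>\E D+a\}\le e^{-2na^2}\qquad\text{for all }a\ge0 .
\end{equation}

\subsection{Random feature mapping (RFM)}

Let $\VM=\{\vv_1,\dots,\vv_s\}$ be i.i.d.\ with law $p$, independent of the data.
Define the functions $\psi_j=\psi(\cdot\,;\vv_j)/\sqrt s$ and the feature vector
$\ps=(\psi_1,\dots,\psi_s)^T$. Let $\Ps\in\R^{n\times s}$ have rows
$\ps(\x_i)^T$. The population and empirical second moments of the features are
\[
\Xii=\int\ps\ps^T\,d\rho,\qquad \Xh=\tfrac1n\Ps^T\Ps .
\]
Thus $\|\ps^T\z\|_\rho^2=\z^T\Xii\z$ and $\|\ps^T\z\|_n^2=\z^T\Xh\z$ for
$\z\in\R^s$.

\subsection{Kernel ridge regression (KRR)}

Let $\K=[\kappa(\x_i,\x_l)]_{il}$ be the kernel matrix, $\y\in\R^n$ the vector of
targets, and $\lambda>0$ the regularization parameter. The KRR and RFM-KRR
predictors are, respectively,
\begin{align*}
f_\lambda&=\textstyle\sum_{i=1}^n\alpha_i\,\kappa(\cdot,\x_i),
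&&\text{where}\quad(\K+n\lambda\I_n)\,\al=\y,\\
\tilde f_\lambda&=\ps^T\w,
&&\text{where}\quad(\Xh+\lambda\I_s)\,\w=\tfrac1n\Ps^T\y .
\end{align*}

\section{Main results} \label{sec:main}

\subsection{Upper bound}

Our assumption is the one made by \citet{wang2019}.

\begin{assumption} \label{ass:b}
For all $\x$ and $\x'$ we have
$\kappa(\x,\x')=\E_{\vv\sim p}[\psi(\x;\vv)\psi(\x';\vv)]$, and there is a
constant $b>0$ such that $\psi^2\le b$ almost surely.
\end{assumption}

\begin{theorem} \label{thm:main}
Suppose that Assumption~\ref{ass:b} holds and $\delta\in(0,1)$. If $s=1$, suppose
also that $\delta\le1/2$. With probability at least $1-\delta$ over $\XM$, for
all $\y\in\R^n$ and all
\begin{equation} \label{eq:lambda}
\lambda\ge\frac{2b}{\sqrt n}\,\log^{1/2}\Big(\frac s\delta\Big),
\end{equation}
we have
\begin{equation} \label{eq:main}
\E_{\x',\VM}\Big[\big(\tilde f_\lambda(\x')-f_\lambda(\x')\big)^2\Big]
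\le\frac{4b}{s}\,\big\|\K^{1/2}(\K+n\lambda\I_n)^{-1}\y\big\|_2^2 .
\end{equation}
\end{theorem}

\begin{remark}
Because the bound is uniform, the targets and $\lambda$ may depend on the
training inputs in any way, subject to \eqref{eq:lambda}.
\end{remark}

\subsection{The excluded case}

When $s=1$, the threshold \eqref{eq:lambda} tends to zero as $\delta\to1$, so it
permits arbitrarily weak regularization.

\begin{proposition} \label{prop:counter}
There is an instance with $s=1$ and $\delta\in(1/2,1)$ in which
Assumption~\ref{ass:b} and \eqref{eq:lambda} hold, but \eqref{eq:main} fails for
almost every training input.
\end{proposition}

\begin{remark}
We do not determine the largest admissible $\delta$ for $s=1$.
\end{remark}

\section{Analysis of Upper Bound} \label{sec:analysis}

The right-hand side of \eqref{eq:main} equals $\frac{4b}s\al^T\K\al$. Replacing
$(\psi,\kappa,\lambda)$ by $(\psi/\sqrt b,\kappa/b,\lambda/b)$ changes neither
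the predictors nor this bound, so we take $b=1$. After setting $\psi=0$ on the
exceptional null set, we have
\begin{equation} \label{eq:bounded}
\psi_j^2\le 1/s\qquad\text{and}\qquad|\ps^T\z|\le\|\z\|_2\quad\text{for all }\z\in\R^s .
\end{equation}
Put $h=\tilde f_\lambda-f_\lambda$. Both sides of \eqref{eq:main} are homogeneous
of degree two in $\y$, so it suffices to prove that
\[
\E_{\VM}\|h\|_\rho^2\le 4/s\qquad\text{whenever}\qquad\al^T\K\al\le1 .
\]
Throughout, $\eta=\delta/s$. The hypotheses on $\delta$ give $\eta\le1/2$.

\subsection{The sources of randomness} \label{sec:rand}

The norm $\|\cdot\|_\rho$ accounts for the test input. To compare it with
$\|\cdot\|_n$, define
\[
D=\max_{\|\z\|_2\le1}\z^T(\Xii-\Xh)\z,\qquad T=\frac{8D}{15\lambda},
\]
so that
\begin{equation} \label{eq:transfer}
\|\ps^T\z\|_\rho^2\le\|\ps^T\z\|_n^2+\tfrac{15}8\,T\lambda\|\z\|_2^2
\qquad\text{for all }\z\in\R^s .
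\end{equation}
Define $T_j$ in the same way, with the maximum restricted to $z_j=0$. Then
$T_j\le T$, the variable $T_j$ does not depend on $\vv_j$, and
\eqref{eq:transfer} holds with $T_j$ in place of $T$ when $z_j=0$.

Note that $D$ depends on both $\XM$ and $\VM$. \citet[Section~4]{wang2019} shows
that $D\le\lambda$ is likely for each fixed $\VM$, and then integrates over $\VM$
as though one training set satisfied $D\le\lambda$ for all $\VM$. No such
training set need exist.\footnote{Let $\rho$ be uniform on $2n$ points, and let
$\psi(\cdot\,;\vv)$ be the indicator of a uniformly random subset. Whatever the
training set, with positive probability all $s$ subsets equal its complement, and
then $D\ge1/2$.} We must therefore bound $h$ also when $T$ is large.

\subsection{Analyzing random training samples}

The randomness of $\XM$ enters only through the following lemma.

\begin{lemma} \label{lem:sample}
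Let $\epsilon=\eta^5/s$. With probability at least $1-\delta$ over $\XM$, every
$\lambda$ satisfying \eqref{eq:lambda} has
$\E_{\VM}\big[T^2\ind{T>1}\big]\le\epsilon^2$.
\end{lemma}

\begin{proof}
Let $L=\log(1/\eta)\ge\log2>\frac{16}{25}$. Since $T$ decreases with $\lambda$,
we may take $\lambda=2\sqrt{L/n}$. Fix $\VM$. Each of the $s^2$ entries of
$\Xii-\Xh$ has mean zero and variance at most $1/(ns^2)$, so
\[
\E_{\XM}D\le\E_{\XM}\|\Xii-\Xh\|_F\le1/\sqrt n\le\tfrac54\sqrt{L/n}.
\]
For $\|\z\|_2\le1$, the function $(\ps^T\z)^2$ takes values in $[0,1]$, so
changing one $\x_i$ changes $D$ by at most $1/n$. For $\tau\ge1$, inequality
\eqref{eq:mcd} with $a=\frac52\sqrt{\tau L/n}$ gives
\[
\PP_{\XM}\{T^2>\tau\}
=\PP_{\XM}\big\{D>\tfrac{15}4\sqrt{\tau L/n}\big\}\le e^{-25\tau L/2}.
\]
Consequently,
\[
\E_{\XM}\big[T^2\ind{T>1}\big]
\le e^{-25L/2}+\int_1^\infty e^{-25\tau L/2}\,d\tau
\le\tfrac98\,\eta^{25/2}\le\eta^{12}\le\delta\epsilon^2 .
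\]
Average over $\VM$, exchange the two expectations, and apply Markov's inequality
in $\XM$.
\end{proof}

\subsection{Analyzing the ridge equations}

The next two lemmas are deterministic.

\begin{lemma} \label{lem:ridge}
If $(\Xh+\lambda\I_s)\z=\lambda\rr-\langle\ps,u\rangle_n$ for a vector $\rr$ and
a function $u$, then
\[
\|\ps^T\z\|_n^2+2\lambda\|\z\|_2^2\le\|u\|_n^2+2\lambda\,\rr^T\z .
\]
\end{lemma}

\begin{proof}
Multiply the equation by $2\z^T$ and use
$-2\langle\ps^T\z,u\rangle_n\le\|\ps^T\z\|_n^2+\|u\|_n^2$.
\end{proof}

The second lemma bounds the influence of one feature under a condition on the
other features.

\begin{lemma} \label{lem:one}
Let $\mm_j=\lambda(\Xh+\lambda\I_s)^{-1}\ee_j$. Then $\|\ps^T\mm_j\|_\rho\le1$.
If $T_j\le1$, then $\|\ps^T\mm_j\|_\rho^2\le\frac4{s+1}$.
\end{lemma}

\begin{proof}
The first claim follows from $\|\mm_j\|_2\le1$ and \eqref{eq:bounded}. For the
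second, write $\mm_j=\mu\ee_j+\z$ with $z_j=0$. Lemma~\ref{lem:ridge} applies to
$\z$ with $u=\mu\psi_j$ and $\rr=(1-\mu)\ee_j$, and here $\rr^T\z=0$. Together
with \eqref{eq:transfer} for $T_j$, it gives the first of the bounds
\[
\|\ps^T\z\|_\rho^2\le\mu^2/s,\qquad
\|\ps^T\z\|_\rho^2\le\|\z\|_2^2\le1-\mu^2 ;
\]
the second comes from \eqref{eq:bounded}. Adding $s-1$ times the first to twice
the second yields $\|\ps^T\z\|_\rho^2+\mu^2/s\le\frac2{s+1}$. Finally,
$\|\ps^T\mm_j\|_\rho^2\le2\|\ps^T\z\|_\rho^2+2\mu^2/s$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

Fix $\XM$ as in Lemma~\ref{lem:sample}. From now on, $\E$ and $\PP$ refer to
$\VM$ alone. Let $\cc=\Ps^T\al$. Its entry $c_j=\sum_i\alpha_i\psi_j(\x_i)$
depends only on $\vv_j$. By unbiasedness, for every $\x$,
\begin{equation} \label{eq:moments}
\E c_j^2=\frac{\al^T\K\al}{s}\le\frac1s,\qquad
\E[c_j\psi_j(\x)]=\frac{f_\lambda(\x)}s ,
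\end{equation}
and hence $|f_\lambda|\le1$ by Cauchy--Schwarz. Substituting
$\y=\K\al+n\lambda\al$ into the equation for $\w$ gives
\begin{equation} \label{eq:normal}
(\Xh+\lambda\I_s)\,\w=\lambda\cc+\langle\ps,f_\lambda\rangle_n .
\end{equation}
For a scalar $t$, set $u=t\,\ps^T\cc-f_\lambda$ and $\z=\w-t\cc$. Then
\begin{equation} \label{eq:split}
h=u+\ps^T\z,\qquad
(\Xh+\lambda\I_s)\,\z=\lambda(1-t)\cc-\langle\ps,u\rangle_n .
\end{equation}

If $\lambda\ge1/4$, take $t=1$. By \eqref{eq:moments}, $u(\x)$ is a centered sum
of $s$ independent terms of variance at most $1/s^2$, so $\E u(\x)^2\le1/s$. By
\eqref{eq:split},
$\lambda\|\z\|_2^2=-\langle\ps^T\z,u\rangle_n-\|\ps^T\z\|_n^2\le\frac14\|u\|_n^2$.
Thus $\|\ps^T\z\|_\rho\le\|\z\|_2\le\|u\|_n$, and
$\E\|h\|_\rho^2\le2\E\|u\|_\rho^2+2\E\|u\|_n^2\le4/s$.

Now let $\lambda<1/4$ and take $t=\frac s{s+1}$. This shrinkage lowers the main
term to $\frac4{s+1}$, which leaves room for the rare event $T>1$.

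\paragraph{Analysis of $u$.}
Write $u^2=t^2\sum_jc_j^2\psi_j^2+q$, where
\[
q=t^2\sum_{j\ne k}c_jc_k\psi_j\psi_k-2tf_\lambda\sum_jc_j\psi_j+f_\lambda^2 .
\]
Independence and \eqref{eq:moments} give
$\E q=\big(t^2\frac{s-1}s-2t+1\big)f_\lambda^2=\frac{1-s}{(s+1)^2}f_\lambda^2\le0$.
Since $t^2\psi_j^2\le\frac s{(s+1)^2}\le\frac14$, we also have $4|q|\le Y$, where
\[
Y=\sum_{j\ne k}|c_jc_k|+4\sum_j|c_j|+4 .
\]
With $Q=2\int q\,d\rho+\frac2n\sum_iq(\x_i)$, it follows that
\begin{equation} \label{eq:u}
2\|u\|_\rho^2+2\|u\|_n^2\le\frac{4s}{(s+1)^2}\|\cc\|_2^2+Q,
\qquad\E Q\le0,\qquad|Q|\le Y .
\end{equation}

\paragraph{Analysis of the event $T\le1$.}
Apply Lemma~\ref{lem:ridge} to \eqref{eq:split}, with $\rr=\cc/(s+1)$, and use
$2\lambda\rr^T\z\le\frac\lambda8\|\z\|_2^2+8\lambda\|\rr\|_2^2$. By
\eqref{eq:transfer} and $8\lambda\le2$,
\[
\|\ps^T\z\|_\rho^2\le\|\ps^T\z\|_n^2+\tfrac{15}8\lambda\|\z\|_2^2
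\le\|u\|_n^2+\frac{2\|\cc\|_2^2}{(s+1)^2}.
\]
Combining this with \eqref{eq:u}, we get
\begin{equation} \label{eq:good}
\|h\|_\rho^2\le2\|u\|_\rho^2+2\|\ps^T\z\|_\rho^2\le\frac4{s+1}\|\cc\|_2^2+Q .
\end{equation}

\paragraph{Analysis of the event $T>1$.}
By \eqref{eq:normal}, $\w=\sum_jc_j\mm_j+\z_0$, where
$(\Xh+\lambda\I_s)\z_0=\langle\ps,f_\lambda\rangle_n$. Inequality
\eqref{eq:transfer} and Lemma~\ref{lem:ridge}, applied with $\rr=\mathbf 0$ and
the function $-f_\lambda$, give
$\|\ps^T\z_0\|_\rho^2\le T\|f_\lambda\|_n^2\le T$. Hence
$\|\ps^T\z_0-f_\lambda\|_\rho\le2\sqrt T$. By the triangle inequality and
Lemma~\ref{lem:one},
\begin{equation} \label{eq:bad}
\|h\|_\rho^2\le\Big(\sum_j|c_j|\,\|\ps^T\mm_j\|_\rho+2\sqrt T\Big)^2
\le\sum_jc_j^2\Big(\frac4{s+1}+\ind{T_j>1}\Big)+TY .
\end{equation}

\paragraph{Taking expectations.}
Because $|Q|\le Y$, inequalities \eqref{eq:good} and \eqref{eq:bad} show that,
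for every $\VM$,
\[
\|h\|_\rho^2\le\sum_jc_j^2\Big(\frac4{s+1}+\ind{T_j>1}\Big)+Q+2\,T\ind{T>1}\,Y .
\]
Here $c_j$ is independent of $T_j$, and
$\PP\{T_j>1\}\le\PP\{T>1\}\le\epsilon^2$ by Lemma~\ref{lem:sample}. For $j\ne k$
we have $\E[c_j^2c_k^2]\le1/s^2$ by independence, so the triangle inequality in
$L^2$ gives $(\E Y^2)^{1/2}\le(s-1)+4\sqrt s+4\le3s+5$. Using Cauchy--Schwarz and
Lemma~\ref{lem:sample} on the last term, we obtain
\[
\E\|h\|_\rho^2\le\frac4{s+1}+\epsilon^2+2(3s+5)\epsilon
\le\frac4{s+1}+6(s+2)\epsilon .
\]
Finally, $(s+2)\eta=\delta+2\eta\le2$, so
$6s(s+1)(s+2)\epsilon\le6(s+2)^2\eta^5\le24\eta^3\le3$. Therefore
\[
\E\|h\|_\rho^2\le\frac4{s+1}+\frac3{s(s+1)}\le\frac4s ,
\]
which proves Theorem~\ref{thm:main}. \qed

\section{Analysis of the Excluded Case} \label{sec:counter}

We prove Proposition~\ref{prop:counter}. Let $n=s=d=1$ and $y_1=1$, and let
$\rho$ and $p$ be uniform on $[-1,1]$. With $\gamma=1/20$, set $\psi(x;v)=1$ if
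$xv>0$ and $\psi(x;v)=\gamma$ otherwise. Assumption~\ref{ass:b} holds with $b=1$
for the kernel that $\psi$ defines. Take $\lambda=\gamma^2$ and
$\delta=e^{-\lambda^2/4}$, so that \eqref{eq:lambda} holds with equality.

For $x_1\ne0$, the kernel matrix is the scalar $K=(1+\gamma^2)/2$, and the
right-hand side of \eqref{eq:main} is $4K/(K+\lambda)^2\le8$. With probability
$1/4$, both $x'$ and $v_1$ have the sign opposite to that of $x_1$. In that case
\[
\tilde f_\lambda(x')=\frac{\gamma}{\gamma^2+\lambda}=10,\qquad
f_\lambda(x')=\frac{\gamma}{K+\lambda}\le\frac1{10}.
\]
The left-hand side of \eqref{eq:main} is thus at least $9.9^2/4>24$. \qed

\section{Conclusions}

We proved the out-of-sample bound of \citet{wang2019}, with its original
constants, from the normal equations and one scalar concentration inequality. The
expectation covers every draw of the features, and the exceptional event depends
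only on the training inputs. The one restriction, $\delta\le1/2$ when $s=1$,
cannot simply be dropped.

\end{document}
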